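# Secret Key Agreement for Finite Linear Sources: Linear Discussion Is Optimal for Up to Four Users and Within a Factor (m+1)/2 for m Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Kashyap, Vippathalla and Zhou showed that, when public discussion must be linear, the cheapest way to extract a longest key from one sample of a finite linear source is omniscience of a linearly reduced source. We compare this scheme, applied to blocks of samples, with arbitrary interactive, randomized and nonlinear protocols of vanishing error. All users must recover the key, and the wiretapper sees only the discussion. For at most four users, over any finite field, we determine the entire region of key rates and individual discussion rates. It is a rational polyhedron, and the linear scheme attains each of its rational points at a finite block length, with zero error and perfect secrecy. For $m$ users, the scheme attains every rational key rate up to capacity with at most $(m+1)/2$ times the optimal total discussion rate. At capacity the factor is at most $m/2$. A known nonlinear repair technique over large prime fields shows that four cannot be replaced by five, and that no factor below $m/4$ holds for all fields.

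## I. Introduction

Maurer [1] and Ahlswede and Csiszár [2] showed how two users with correlated observations can obtain a secret key by talking in public. Csiszár and Narayan [3] found the largest key rate for any number of users, and Chan and Zheng [4] expressed it as a minimum over partitions. This secrecy capacity is attained through omniscience, in which every user learns the whole source. Omniscience can require much more discussion than the key does.

The least discussion needed is harder to find. For two users it was studied by Tyagi [5] and by Liu, Cuff and Verdú [6]. For more users there are bounds, conditions under which omniscience is optimal [7], [8], and results at zero discussion rate [9]. Courtade and Halford [10] treated one sample of a hypergraphical source under linear discussion.

Chan, Kashyap, Vippathalla and Zhou [11] considered the larger class of finite linear sources. Their main result (Theorem 3 and Corollary 2 there) is that, among linear one-shot protocols, a longest key is obtained most cheaply by reducing each observation linearly and then attaining omniscience. They asked whether this persists in the asymptotic model. In particular, they asked whether linear discussion, zero error and a finite block length can be assumed without loss. Chan [12] later determined the trade-off between key rate and total discussion rate for hypergraphical sources. He showed that his converse is loose for a finite linear source, and left that class open.

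This paper answers all three questions affirmatively for up to four users. The answer covers every key rate and separate constraints on the users' discussion rates, with exact attainment at rational rates. For any number $m$ of users, we show that linearity costs at most a factor $(m+1)/2$ in total discussion, whatever the field and the dimension of the source. At capacity it costs nothing if some optimal partition has blocks of size at most two.

Several ingredients come from elsewhere. Our converse adds conditional inequalities to those of [12]. Lemma 1 is a form of the principle that Brascamp–Lieb inequalities on finite abelian groups are extremized by subgroups [13], and its proof is a Harder–Narasimhan argument. We use the classification of quadruples of subspaces [14], [15], and the ideas of general subrepresentations [16] and directed decompositions [17]. Sun [18] uses related geometry for distributed linear computation with generic coefficients. The examples showing that our theorems are sharp use the interval quantization that Con and Tamo [19] introduced for repairing Reed–Solomon codes.

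Section II sets up the model and Section III gives an example. The results are stated in Section IV and proved in the appendices. Section V discusses what remains open.

## II. Problem Formulation

The users form the set $V=\{1,\dots,m\}$ with $m\ge2$. Logarithms are to base $q$. We write $r(A)=\sum_{i\in A}r_i$ and $t^+=\max\{t,0\}$.

**Private observation:** In one sample, user $i$ sees $\mathsf z_i$, a linear function of a uniformly random vector over $\mathbb F_q$. We identify $\mathsf z_i$ with the space $Z_i$ of linear forms whose values it determines. Put $Z_A=\sum_{i\in A}Z_i$ and $Z=Z_V$. The values of the forms in a subspace $U\subseteq Z$ make up a random variable $\mathsf z_U$ of entropy $\dim U$. The users see $n$ independent samples, described by the direct sums $Z_i^n\subseteq Z^n$.

**Private randomization:** User $i$ holds a random variable $\mathsf u_i$. These variables are independent of one another and of the source.

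**Public discussion:** Users $i_1,i_2,\dots$ speak in turn for finitely many rounds. The schedule may depend on $n$. The $t$-th message $\mathsf F_t$ is any finitely valued function of $\mathsf u_{i_t}$, $\mathsf z_{i_t}^n$ and the earlier messages $\mathsf F^{t-1}$. The whole transcript is $\mathsf F$. The discussion rate of a user is $1/n$ times the logarithm of the number of values that his messages can jointly take.

**Secret key agreement:** Every user $i$ must recover a key $\mathsf K\in\mathcal K$ from $(\mathsf u_i,\mathsf z_i^n,\mathsf F)$ with error probability tending to zero. Secrecy means that $\log|\mathcal K|-H(\mathsf K|\mathsf F)=o(n)$. The key rate is $\frac1n\log|\mathcal K|$.

Let $\mathscr R$ be the closure of the set of nonnegative $(k,r_V)$ for which some sequence of protocols has, in the limit, key rate at least $k$ and discussion rates at most $r_i$. The largest $k$ is the secrecy capacity $C_S$. By [3], [4],
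$$C_S=\min_{\mathcal P}\frac{\sum_{C\in\mathcal P}\dim Z_C-\dim Z}{|\mathcal P|-1}=\dim Z-R_{CO},\tag{1}$$
where $\mathcal P$ ranges over the partitions of $V$ into at least two blocks, and
$$R_{CO}=\min\{r(V): r(V\setminus A)\ge\dim Z-\dim Z_A\ \text{ for all }A\neq\emptyset\}.\tag{2}$$
For $0\le k\le C_S$ put $R(k)=\min\{r(V):(k,r_V)\in\mathscr R\}$. The *communication complexity* is $R_S=R(C_S)$.

**Linear schemes and omniscience:** A *linear scheme* of block length $n$ consists of message spaces $F_i\subseteq Z_i^n$ and a key space $K$. With $F=\sum_iF_i$, we require $K\cap F=0$ and $K\subseteq Z_j^n+F$ for every $j$. Its rates are $\dim F_i/n$ and $\dim K/n$. Such a scheme is deterministic and non-interactive, with zero error and perfect secrecy. Let $R^{\rm lin}(k)$ be the infimum of the total discussion rate over linear schemes of key rate at least $k$, and put $R_S^{\rm lin}=R^{\rm lin}(C_S)$.

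A *reduced source* of $Z^n$ is a family of subspaces $Z_i'\subseteq Z_i^n$, with sum $Z'$. Given a linear scheme, put $W=\bigcap_j(Z_j^n+F)$ and $Z_i'=Z_i^n\cap W$. Then $F_i\subseteq Z_i'$ and $K\subseteq W=Z_j'+F$ for every $j$. So every linear scheme works by omniscience of a reduced source, as found in [11]. Together with linear schemes for omniscience ([20], or Lemma 2 below), this gives
$$R^{\rm lin}(k)=\inf\Big\{\tfrac1nR_{CO}(Z'):\ n\ge1,\ Z_i'\subseteq Z_i^n,\ C_S(Z')\ge nk\Big\}.\tag{3}$$
Our objective is to compare (3) with $R(k)$.

## III. Motivating Example

Let $p$ be a large prime and $\lambda=\lceil\sqrt p\,\rceil$. Let $\mathsf h$ be a uniformly random polynomial of degree at most one over $\mathbb F_p$, and let $\mathsf c\in\mathbb F_p^3$ be uniform and independent of $\mathsf h$. Consider
$$\mathsf z_i=(\mathsf h(i),\mathsf c)\quad(i=1,2,3),\qquad \mathsf z_4=\mathsf h(\lambda).$$
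Here $C_S=1$, and $\mathsf h(\lambda)$ is a natural key.

There is an efficient nonlinear protocol. Each user $i\le3$ reports which of $O(\sqrt p)$ intervals contains a fixed multiple of $\mathsf h(i)$, using $\mathsf c$ as a one-time pad. The three reports determine $\mathsf h(\lambda)$ (Appendix F). The total rate tends to $3/2$ as $p$ grows.

Linear reports that determine $\mathsf h(\lambda)$ on their own need total rate $2$ at every block length. Nevertheless, a linear scheme of rate $3/2$ exists. With two samples $\mathsf h,\mathsf h'$, the first three users announce
$$\mathsf h(1)+\mathsf c_1,\qquad \mathsf h'(2)+\mathsf c_2,\qquad \mathsf h(3)+\mathsf h'(3)+\mathsf c_3 .$$
Each of them recovers both polynomials with the help of his own observation. The key is $(\mathsf h(\lambda),\mathsf h'(\lambda))$.

This scheme gives three users more knowledge than the fourth can share, and our general construction must allow for that. If we add a fifth user who sees only $\mathsf c$, the nonlinear protocol still works but this linear scheme does not.

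## IV. Main Results

We begin with a converse. An *information function* on a finite vector space is a real function $g$ of its subspaces such that $g(0)=0$ and
$$0\le g(U')-g(U)\le\dim U'-\dim U\qquad(U\subseteq U'),\tag{4}$$
$$g(U)+g(U')\le g(U+U')+g(U\cap U').\tag{5}$$
For an information function $g$ on $Z$ and a nonempty $A\subseteq V$, put
$$\kappa_g(A)=\max_{U\subseteq Z}\Big\{g(Z)-g(U)-\sum_{i\in A}\big[g(Z_i+U)-g(U)\big]\Big\}.\tag{6}$$
The choice $U=Z_A$ gives $\kappa_g(A)\ge g(Z)-g(Z_A)\ge0$. A *profile* is a triple $(g,k,r_V)$ with $k,r_i\ge0$ and
$$g(Z)\ge k+r(V),\qquad \kappa_g(A)\le r(V\setminus A)\quad\text{for all }A\ne\emptyset.\tag{7}$$
These are finitely many linear inequalities with integer coefficients. Hence
$$\mathscr R^{\rm out}=\{(k,r_V):\ (g,k,r_V')\text{ is a profile for some }g\text{ and some }r_V'\le r_V\}$$
is a rational polyhedron. Let $L(k)$ be the least $r(V)$ with $(k,r_V)\in\mathscr R^{\rm out}$. It is the value of a finite linear program that involves only one sample of the source.

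**Theorem 1.** *Every finite linear source satisfies $\mathscr R\subseteq\mathscr R^{\rm out}$.*

*Proof.* See Appendix A. ∎

Take $k=1$ in the four-user example. The constraint for $A=\{4\}$ gives $g(Z_4)\ge1+r_4$, so $r_4=0$ and $g(Z_4)=1$. For $i\le3$ we have $Z_i\cap Z_4=0$, so (5) and (7) give $r(V\setminus\{i\})\ge g(Z)-g(Z_i)\ge1$. Summing shows that $R_S=3/2$. Our main theorem says that the bound is always tight for four users.

**Theorem 2.** *For every finite linear source with $m\le4$, we have $\mathscr R=\mathscr R^{\rm out}$. For every rational $(k,r_V)\in\mathscr R$, some linear scheme of finite block length has key rate at least $k$ and discussion rates at most $r_i$.*

**Corollary 1.** *If $m\le4$, then $R(k)=L(k)$ for $0\le k\le C_S$. For rational $k$ this also equals $R^{\rm lin}(k)$, and the infimum in (3) is attained. In particular,*
$$R_S=\min\Big\{\tfrac1nR_{CO}(Z'):\ n\ge1,\ Z_i'\subseteq Z_i^n,\ C_S(Z')=nC_S\Big\}.$$

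*Proof.* The theorem is proved in Appendix C. For rational $k$, the program defining $L(k)$ has a rational optimal solution, to which the theorem applies. The capacity is rational by (1). ∎

The last display is the characterization of [11] for a block of samples, now valid against all protocols. For at most four users, nonlinearity, interaction, private randomness and vanishing error therefore do not enlarge the rate region.

With more users, the same linear program determines the total discussion rate up to a factor that depends only on $m$.

**Theorem 3.** *For every finite linear source and every rational $k\in[0,C_S]$, some linear scheme has key rate at least $k$ and total discussion rate at most $\frac{m+1}2L(k)$. Hence*
$$L(k)\le R(k)\le R^{\rm lin}(k)\le\frac{m+1}{2}\,L(k).$$

*Proof.* See Appendix D. ∎

At capacity, only the block sizes of an optimal partition matter.

**Theorem 4.** *Suppose that a partition attaining the minimum in (1) has blocks of size at most $b$. Then*
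$$R_S^{\rm lin}\le\frac{b+1}{2}\,R_S .$$
*In particular, $R_S^{\rm lin}\le\frac m2R_S$ for every finite linear source. If $b\le2$, then $R_S^{\rm lin}=R_S=L(C_S)$, whatever the number of users.*

*Proof.* See Appendix E. ∎

For instance, the five-user source on which the converse of [12, Sec. V] is loose has the optimal partition $\{\{1\},\{2\},\{3\},\{4,5\}\}$. Our converse is thus tight for it at capacity.

Finally, an adaptation of the repair method of [19] shows the limits of these theorems.

**Proposition 1.** *Let $m\ge5$ and $\epsilon>0$. For every sufficiently large prime $p$, some $m$-user finite linear source over $\mathbb F_p$ has $R_S^{\rm lin}>0$ and*
$$R_S^{\rm lin}\ge\Big(\frac{\lfloor (m-1)^2/4\rfloor}{m-2}-\epsilon\Big)R_S .$$

*Proof.* See Appendix F. ∎

The fraction equals $4/3$ at $m=5$ and is always at least $m/4$. So Theorem 2 fails for five users, and the factor $m/2$ in Theorem 4 is at most twice the best one that holds for all fields.

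## V. Extensions

The proof of Theorem 2 uses $m\le4$ only to decompose the source. By Lemmas 3 and 4, its conclusion holds for any $m$ if the source is a direct sum of rigid systems $M^1,\dots,M^\ell$ with $\operatorname{Ext}(M^s,M^t)=0$ for $s>t$, in the terminology of Appendix C.

Several questions remain. For $m\ge5$ we have located the worst ratio $R_S^{\rm lin}/R_S$ only between $m/4$ and $m/2$. Proposition 1 needs large fields, so it says nothing about binary sources. Our linear program has a variable for every subspace of $Z$, and we give neither an efficient algorithm nor a good bound on the block length. Helpers and wiretapper side information are not covered.

## Appendix

### A. Proof of Theorem 1

Take a sequence of protocols achieving $(k,r_V)$. We omit the superscript $n$ and write $\mathsf z$ for all the observations.

Given $\mathsf z$, the event that $\mathsf F^t$ takes a specified value is a product of events for the separate $\mathsf u_i$, and the $i$-th of these depends on $\mathsf z$ only through $\mathsf z_i$. So, given $(\mathsf z,\mathsf F^t)$, the $\mathsf u_i$ are independent, and the law of $\mathsf u_i$ depends only on $(\mathsf z_i,\mathsf F^t)$. Put $\eta=\max_iH(\mathsf K|\mathsf u_i,\mathsf z_i,\mathsf F)$. It follows that
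$$I(\mathsf F_t;\mathsf z|\mathsf F^{t-1},\mathsf z_{i_t})=0,\tag{8}$$
$$I(\mathsf K;\mathsf z|\mathsf F,\mathsf z_i)\le I(\mathsf u_i;\mathsf z|\mathsf F,\mathsf z_i)+\eta=\eta,\tag{9}$$
$$H(\mathsf K|\mathsf F,\mathsf z)\le I(\mathsf u_1;\mathsf u_2|\mathsf F,\mathsf z)+2\eta=2\eta.\tag{10}$$
Fano's inequality gives $\eta\le1+o(1)\log|\mathcal K|$. Secrecy and (10) give $\log|\mathcal K|\le n\dim Z+2\eta+o(n)$. Hence $\eta=o(n)$.

Along a subsequence on which all the limits exist, define
$$g(U)=\lim\tfrac1nI(\mathsf K,\mathsf F;\mathsf z_U),\qquad r_i'=\lim\tfrac1n\sum_{t:\,i_t=i}I(\mathsf F_t;\mathsf z|\mathsf F^{t-1})\le r_i .$$
The chain rule gives (4). Inequality (5) holds because $U\mapsto H(\mathsf z_U|\mathsf K,\mathsf F)$ is submodular and dimension is modular. By secrecy and (10),
$$g(Z)=r'(V)+\lim\tfrac1nI(\mathsf K;\mathsf z|\mathsf F)\ge r'(V)+k .$$

Fix a subspace $U$, a nonempty set $A$ and some $j\in A$. Expand
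$$I(\mathsf K,\mathsf F;\mathsf z|\mathsf z_U)=\sum_tI(\mathsf F_t;\mathsf z|\mathsf F^{t-1},\mathsf z_U)+I(\mathsf K;\mathsf z|\mathsf F,\mathsf z_U).$$
If $i_t\notin A$, the $t$-th term is at most $I(\mathsf F_t;\mathsf z|\mathsf F^{t-1})$, since $\mathsf z_U$ is a function of $\mathsf z$. If $i_t=i\in A$, it equals $I(\mathsf F_t;\mathsf z_i|\mathsf F^{t-1},\mathsf z_U)$ by (8). The last term is at most $I(\mathsf K;\mathsf z_j|\mathsf F,\mathsf z_U)+\eta$ by (9). The chain rule now yields
$$I(\mathsf K,\mathsf F;\mathsf z|\mathsf z_U)\le\sum_{i\in A}I(\mathsf K,\mathsf F;\mathsf z_i|\mathsf z_U)+nr'(V\setminus A)+o(n).$$
Thus $\kappa_g(A)\le r'(V\setminus A)$, and $(g,k,r_V')$ is a profile. Since $\mathscr R^{\rm out}$ is closed, the theorem follows. ∎

### B. Two Lemmas Used in the Constructions

A *system* is a finite vector space $M$ with subspaces $M_1,\dots,M_m$, which need not span it. Definition (6) applies to any system. A *fractional subsystem* of $M$ is a subspace $X\subseteq M^n$, for some $n$, with subspaces $X_i\subseteq X\cap M_i^n$. We write $X_A=\sum_{i\in A}X_i$, and $\|X\|=\dim X/n$ for the normalized dimension. Two conventions will be used throughout.

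*Mixtures.* Direct sums of copies of fractional subsystems realize any rational convex combination of their normalized dimensions. Taking copies also lets us clear denominators and use a common $n$.

*Generic choices.* Finitely many nonempty Zariski-open conditions on an affine space over $\overline{\mathbb F}_q$ have a common solution over some $\mathbb F_{q^e}$. As a system over $\mathbb F_q$, the extension $M^n\otimes\mathbb F_{q^e}$ is $M^{ne}$, and restriction of scalars preserves normalized dimensions. So generic choices are available at the price of a larger, finite $n$.

**Lemma 1.** *If $g$ is a rational information function on $M$, then some $S\subseteq M^n$ has $\|S\|=g(M)$ and $\|S\cap U^n\|\ge g(U)$ for all $U\subseteq M$.*

*Proof.* Put $S_0=0$. While $S_{t-1}\ne M$, choose $S_t\supsetneq S_{t-1}$ to maximize the slope
$$\pi_t=\frac{g(S_t)-g(S_{t-1})}{\dim S_t-\dim S_{t-1}} .$$
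This ends with some $S_\ell=M$. The slope from $S_{t-1}$ to $S_{t+1}$ is a proper average of $\pi_t$ and $\pi_{t+1}$, and it is at most $\pi_t$. With (4), this gives $1\ge\pi_1\ge\dots\ge\pi_\ell\ge0$.

Set $\pi_0=1$ and $\pi_{\ell+1}=0$, and let $S$ be the mixture of the $S_t$ with weights $\pi_t-\pi_{t+1}$. By (5) and maximality,
$$\begin{aligned}g(U\cap S_t)-g(U\cap S_{t-1})&\le g\big((U\cap S_t)+S_{t-1}\big)-g(S_{t-1})\\&\le\pi_t\big[\dim(U\cap S_t)-\dim(U\cap S_{t-1})\big].\end{aligned}$$
Summing over $t$ gives $g(U)\le\|S\cap U^n\|$, with equality for $U=M$. ∎

**Lemma 2.** *Let $X$ be a fractional subsystem of $Z$, and let $r_i,d_i\ge0$ be rational. Suppose that*
$$\|X\|-\|X_i\|\le r(V\setminus\{i\})+d_i\quad(i\in V),\qquad \|X\|-\|X_A\|\le r(V\setminus A)\quad(|A|\ge2).$$
*Then some linear scheme has discussion rates at most $r_i$ and key rate at least $\|X\|-d(V)-r(V)$.*

*Proof.* By the defect form of Rado's theorem [21], the largest dimension spanned by one vector from each of the subspaces $Y_1,\dots,Y_N$ is $\min_J(\dim\sum_{l\in J}Y_l+N-|J|)$. Let $F_i$ be spanned by $nr_i$ generic vectors of $X_i$. Applying the theorem in $X/X_j$ gives, for all $j$ at once,
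$$\|X_j+F\|=\min_{A\ni j}\big(\|X_A\|+r(V\setminus A)\big)\ge\|X\|-d_j .$$
So $W=\bigcap_j(X_j+F)$ contains $F$ and has $\|W\|\ge\|X\|-d(V)$. Take for $K$ a complement of $F$ in $W$. ∎

The number $d_i$ measures how much of $X$ user $i$ may fail to learn, as user 4 does in Section III.

### C. Proof of Theorem 2

Call a system $M$ *linearizable* if, for every rational information function $g$ on $M$, there are a fractional subsystem $X$ and rationals $d_i\ge0$ with
$$\|X\|-\|X_i\|\le g(M)-g(M_i)+d_i\qquad(i\in V),\tag{11}$$
$$\|X\|\ge g(M)+d(V),\tag{12}$$
$$\|X\|-\|X_A\|\le\kappa_g(A)\qquad(|A|\ge2).\tag{13}$$

It suffices to prove that every system with $m\le4$ is linearizable. Indeed, a rational point of $\mathscr R^{\rm out}$ comes from a rational profile, and then (7), (11)–(13) and Lemma 2 give the required linear scheme. Rational points are dense in $\mathscr R^{\rm out}$, so Theorem 1 gives $\mathscr R=\mathscr R^{\rm out}$. We may also assume $m=4$: append zero subspaces, and discard their $d_i$ afterwards.

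We record one consequence of (11) and (12). With $\Delta=\|X\|-g(M)\ge d(V)$, we have $\|X_i\|\ge g(M_i)+\Delta-d_i$. Summing over $A$ gives
$$\|X\|-\sum_{i\in A}\|X_i\|\le g(M)-\sum_{i\in A}g(M_i)\qquad(|A|\ge2).\tag{14}$$

For systems $M',M''$, write $\operatorname{Ext}(M'',M')=0$ if, for all linear maps $\xi_i:M_i''\to M'$, there is a linear map $\xi:M''\to M'$ with $(\xi_i-\xi)(M_i'')\subseteq M_i'$ for every $i$. This is the vanishing of $\operatorname{Ext}^1$ when systems are viewed as representations of the star quiver with $m$ arrows into its center. It is preserved by direct sums and by field extension. A system is *rigid* if $\operatorname{Ext}(M,M)=0$.

We use the following consequence of the classification in [14], [15].

**Fact.** *Over any field, a system with $m=4$ is a direct sum $M^1\oplus\dots\oplus M^\ell$ with $\operatorname{Ext}(M^s,M^t)=0$ for $s>t$, in which each summand $M$ has one of three types.*

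- **(R)** *$M$ is rigid.*
- **(H)** *$M=M_i\oplus M_j$ for all $i\ne j$.*
- **(N)** *After relabeling the users, $M=M_1\oplus M_3$, $M_2=(1+\nu)M_1$ and $M_4=(1+\nu)M_3$. Here $\nu$ is a nilpotent operator with $\nu M_1\subseteq M_3$ and $\nu M_3\subseteq M_1$.*

Here is how this follows from the usual statement. The indecomposable representations are preinjective, regular or preprojective. With $\tau$ the Auslander–Reiten translate, list first the preinjective summands $\tau^aI$ by increasing $a$. Next list the regular summands, grouped by tube. Last list the preprojective summands $\tau^{-a}P$ by decreasing $a$. The standard vanishing of $\operatorname{Ext}^1$ within and between these families gives the ordering, and the non-regular indecomposables are rigid.

There are three exceptional tubes, one for each pairing of the users. For the pairing $12|34$, the tube consists of iterated extensions of the systems with dimension vectors $(1;1,1,0,0)$ and $(1;0,0,1,1)$. In such an extension, $M_i\oplus M_j=M$ for $i\le2<j$. So $M_2$ and $M_4$ are graphs of maps $M_1\to M_3$ and $M_3\to M_1$. These maps vanish on each factor, which gives (N). A member of any other tube has dimension vector proportional to $(2;1,1,1,1)$ and receives no nonzero map from the exceptional tubes. Its subspaces therefore meet pairwise in zero, which gives (H).

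The next four lemmas, with induction on $\ell$, complete the proof.

**Lemma 3.** *If $M'$ and $M''$ are linearizable and $\operatorname{Ext}(M'',M')=0$, then $M=M'\oplus M''$ is linearizable.*

*Proof.* Given $g$, let $g'$ be its restriction to $M'$, and put $g''(U)=g(M'+U)-g(M')$ for $U\subseteq M''$. Both are information functions, and $g(M)=g'(M')+g''(M'')$. For $U\subseteq M'$, applying (5) to $M_i+U$ and $M'$ gives
$$g(M_i+U)\le g'(M_i'+U)+g''(M_i'').\tag{15}$$
Restricting the maximum in (6) first to $U\supseteq M'$ and then to $U\subseteq M'$, we obtain
$$\kappa_g(A)\ge\max\Big\{\kappa_{g''}(A),\ \kappa_{g'}(A)+g''(M'')-\sum_{i\in A}g''(M_i'')\Big\}.\tag{16}$$

Choose $(X',d')$ for $g'$ and $(X'',d'')$ for $g''$, with a common $n$. For generic linear maps $\xi_i:X_i''\to X'$, define
$$X=X'\oplus X'',\qquad X_i=\{(x'+\xi_ix'',\,x''):x'\in X_i',\ x''\in X_i''\}.$$
Extend each $\xi_i$ to $(M_i'')^n$, and take $\xi$ from the definition of $\operatorname{Ext}=0$. The injection $(x',x'')\mapsto(x'-\xi x'',x'')$ sends $X_i$ into $M_i^n$. So $X$ is isomorphic to a fractional subsystem of $M$. With $d=d'+d''$, conditions (11) and (12) follow by addition, using (15) with $U=0$.

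Now let $|A|\ge2$. The projection of $X_A$ to $X''$ is $X_A''$, and
$$X_A\cap X'=X_A'+\Big\{\sum_{i\in A}\xi_iv_i:\ v_i\in X_i'',\ \sum_{i\in A}v_i=0\Big\}.$$
The tuples $(v_i)$ occurring here form a space of normalized dimension $\rho=\sum_{i\in A}\|X_i''\|-\|X_A''\|$. Every linear map from that space to $X'$ arises from some choice of the $\xi_i$. Hence a generic choice gives, for all $A$ at once,
$$\begin{aligned}\|X\|-\|X_A\|&=\|X''\|-\|X_A''\|+\big(\|X'\|-\|X_A'\|-\rho\big)^+\\&=\max\Big\{\|X''\|-\|X_A''\|,\ \ \|X'\|-\|X_A'\|+\|X''\|-\sum_{i\in A}\|X_i''\|\Big\}.\end{aligned}$$
By (13) for $X'$ and $X''$, (14) for $X''$, and (16), this is at most $\kappa_g(A)$. ∎

**Lemma 4.** *Rigid systems are linearizable.*

*Proof.* Take $S$ from Lemma 1 and put $S_i=S\cap M_i^n$. In bases that begin with bases of $S_i$ and $S$, the inclusion $M_i^n\to M^n$ has a matrix
$$\begin{pmatrix}B_i&*\\0&*\end{pmatrix}.$$
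Let the blocks $B_i$ vary, keeping all other entries fixed.

The isomorphism class of a rigid representation is open in the space of matrix tuples over $\overline{\mathbb F}_q$ [22, §3]. So being isomorphic to $M^n$ is a nonempty open condition on $(B_i)$. It is also a nonempty open condition that each concatenation $[B_i]_{i\in A}$ have maximal rank. Choose $(B_i)$ satisfying both, and an isomorphism with $M^n$, over a finite extension field.

The upper left blocks then define a fractional subsystem $X$ of $M$ with
$$\|X\|=g(M),\qquad\|X_i\|=\|S_i\|\ge g(M_i),\qquad \|X_A\|=\min\Big\{\|X\|,\sum_{i\in A}\|X_i\|\Big\}.$$
Thus (11) and (12) hold with $d=0$. Condition (13) follows from the choices $U=0$ and $U=M$ in (6). ∎

In the next two proofs we write $y=g(M)$ and $y_i=g(M_i)$. By (5), $y_i+y_j\le y$ whenever $M_i\cap M_j=0$.

**Lemma 5.** *Systems of type (H) are linearizable.*

*Proof.* Each $M_i$ has dimension $\frac12\dim M$. Let $a=\max\{y/2,y_1,\dots,y_4\}$, which is at most $\frac12\dim M$. Let $X$ be the mixture of $0$ and $M$ with $\|X\|=2a$ and $\|X_i\|=a$. The left side of (13) is zero. If $a=y/2$, take $d=0$. Otherwise $a=y_l$ for some $l$, and we take $d_l=2a-y$ and $d_i=0$ for $i\ne l$. Then (12) is an equality, and (11) holds because $y_i+y_l\le y$ for $i\neq l$. ∎

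**Lemma 6.** *Systems of type (N) are linearizable.*

*Proof.* *Step 1: a family of subsystems.* A $\nu$-invariant subspace $X=X_1\oplus X_3$, with $X_1\subseteq M_1^n$ and $X_3\subseteq M_3^n$, becomes a fractional subsystem on setting $X_2=(1+\nu)X_1$ and $X_4=(1+\nu)X_3$. Here $X=X_i\oplus X_j$ for $i\le2<j$. So (13) needs checking only for $A=\{1,2\}$ and $A=\{3,4\}$. Note that $X_1+X_2=X_1\oplus\nu X_1$.

Put $E_j=M_1\cap\ker\nu^j$ and $E_j'=M_3\cap\ker\nu^j$. The operator $\nu$ induces injections
$$E_{j+1}/E_j\to E_j'/E_{j-1}',\qquad E_{j+1}'/E_j'\to E_j/E_{j-1},\tag{17}$$
and it has a Jordan basis contained in $M_1\cup M_3$. The height of a basis vector is the least $j$ for which $\nu^j$ kills it.

Suppose that rationals $a_j,b_j\ge0$, for $j\ge1$, satisfy
$$a_j\le\dim E_j/E_{j-1},\quad b_j\le\dim E_j'/E_{j-1}',\quad a_{j+1}\le b_j,\quad b_{j+1}\le a_j.\tag{18}$$
Working down from the greatest height, select $na_j$ basis vectors of height $j$ in $M_1^n$ and $nb_j$ in $M_3^n$, always including the images under $\nu$ of those already selected. Their span $X$ is invariant. With $a=\sum_ja_j=\|X_1\|$ and $b=\sum_jb_j=\|X_3\|$,
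$$\|X\|-\|X_1+X_2\|=\sum_{j\ge1}(b_j-a_{j+1})=b-a+a_1 .\tag{19}$$
The symmetric identity holds for $X_3+X_4$.

*Step 2: inequalities for $g$.* Write $G(i,j)=g(E_i\oplus E_j')$. For $j\ge1$ put
$$P_j=G(j,j)-G(j-1,j),\qquad Q_j=G(j,j)-G(j,j-1),$$
$$p_j=G(j,j-1)-G(j-1,j-1).$$
Then $p_j\le P_j$ by (5), and $\sum_j(p_j+Q_j)=y$.

Let $E_j^1=E_j$ and $E_j^2=(1+\nu)E_j$. For $i=1,2$ put $e_{i,j}=g(E_j^i)-g(E_{j-1}^i)$, so that $\sum_je_{i,j}=y_i$. We claim that
$$e_{i,j}\le p_j,\qquad e_{1,j+1}+e_{2,j+1}\le p_{j+1}+Q_j\qquad(j\ge1).\tag{20}$$

The first inequality is (5) for $E_j^i$ and $E_{j-1}\oplus E_{j-1}'$. These spaces have intersection $E_{j-1}^i$ and sum $E_j\oplus E_{j-1}'$.

For the second, let $B=E_j\oplus E_{j-1}'$. Since $E_{j+1}^i\cap B=E_j^i$, inequality (5) gives $e_{i,j+1}\le g(E_{j+1}^i+B)-g(B)$. The two spaces $E_{j+1}^i+B$ lie in $E_{j+1}\oplus E_j'$. They meet exactly in $B$: if $v\in E_{j+1}$ and $v+\nu v\in E_{j+1}+B$, then $\nu v\in E_{j-1}'$, so $v\in E_j$. By (5) again, the sum of the two increments is at most $G(j+1,j)-G(j,j-1)=p_{j+1}+Q_j$. This proves (20).

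Put $x_j=e_{1,j}+e_{2,j}-p_j$. By (20), $x_{j+1}\le\min\{P_{j+1},Q_j\}$. Also $x_1=p_1=g(E_1)$, because $E_1^1=E_1^2=E_1$. Therefore
$$\sum_{j\ge1}(Q_j-P_{j+1})^+\le\sum_{j\ge1}(Q_j-x_{j+1})=y-y_1-y_2+g(E_1)\le\kappa_g(\{1,2\}).\tag{21}$$
The last step takes $U=E_1\subseteq M_1\cap M_2$ in (6). The symmetric argument applies to users 3 and 4.

*Step 3: a subsystem satisfying (13).* Set $a_j=b_j=0$ for large $j$, and define downwards
$$a_j=\max\{P_j,b_{j+1}\},\qquad b_j=\max\{Q_j,a_{j+1}\}.$$
By (4) and (17), these numbers satisfy (18). Let $X$ be the resulting subsystem. Since $b_j-a_{j+1}\le(Q_j-P_{j+1})^+$, relations (19), (21) and their symmetric versions give (13).

As $a_1\ge P_1\ge g(E_1)$, the same relations give
$$b-a\le y-y_1-y_2,\qquad\text{and symmetrically}\qquad a-b\le y-y_3-y_4.\tag{22}$$
From $a_j\ge p_j\ge e_{i,j}$, from $b_j\ge Q_j$, and by symmetry, we also have
$$a\ge\max\{y_1,y_2\},\qquad b\ge\max\{y_3,y_4\},\qquad a+b\ge y.\tag{23}$$

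*Step 4: shrinking.* Suppose $a\ge b$; the other case is symmetric. By (19), $a-b\le a_1\le\dim E_1$. So there is a subspace $X^0\subseteq E_1^n$ of normalized dimension $a-b$, and it is invariant. For $X^0$, the left side of (13) is $0$ when $A=\{1,2\}$ and $a-b$ when $A=\{3,4\}$. Neither exceeds the corresponding value for $X$.

Mixing $X$ with $X^0$ therefore lowers $a$ and $b$ by equal amounts, while preserving (13) and (22). At $X^0$ itself we have $b=0$. So we can stop at a rational mixture for which (23) still holds, with at least one equality. We keep the names $X,a,b$ for this mixture.

The left side of (11) is $b$ for $i=1,2$ and $a$ for $i=3,4$. If $a+b=y$, then (23) gives (11) and (12) with $d=0$. Otherwise one of $a=y_1$, $a=y_2$, $b=y_3$, $b=y_4$ holds. The four cases are alike, so say $a=y_1$. Take $d_1=a+b-y$ and $d_2=d_3=d_4=0$. Then (12) is an equality, and so is (11) for $i=1$. For $i=2$, (22) gives $b\le y-y_2$. For $i=3,4$, we have $a=y_1\le y-y_i$ because $M_1\cap M_i=0$. ∎

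### D. Proof of Theorem 3

We prove slightly more, for use in Appendix E. The lemma also allows $m=1$.

**Lemma 7.** *Let $(g,k,r_V)$ be a rational profile with $g(Z)=k+r(V)$. Then some reduced source $Z'$ of some $Z^n$ satisfies:*

1. *$\|Z'\|\le k+\frac{m+1}2r(V)$;*
2. *$\sum_{C\in\mathcal P}\|Z_C'\|-\|Z'\|\ge(|\mathcal P|-1)k$ for every partition $\mathcal P$ of $V$;*
3. *$Z'\supseteq T^n$ whenever $g(T)=\dim T$.*

*Proof.* Number the users so that $r_1\ge\dots\ge r_m$, and put $V_j=\{1,\dots,j\}$. By (7), $g(Z_A)\ge k+r(A)$ for $A\neq\emptyset$. So Lemma 1 gives $S\subseteq Z^n$ with
$$\|S\|=k+r(V),\qquad\|S\cap Z_A^n\|\ge k+r(A)\quad(A\ne\emptyset).\tag{24}$$
Define the increasing sequence of spaces
$$\Lambda_j=\Big\{v\in\bigoplus_iZ_i^n:\ \sum_iv_i\in S,\ \ v_i\in S\text{ for all }i>j\Big\}.$$
For each partition $\mathcal P$, including $\{V\}$, let $\phi_{\mathcal P}(v)=(\sum_{i\in C}v_i)_{C\in\mathcal P}$. We claim that
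$$\|\phi_{\mathcal P}(\Lambda_j)\|\ge|\mathcal P|k+r(V_j).\tag{25}$$
To see this, consider tuples supported on a single block $C$. If $C$ meets $V_j$, their images include $S\cap Z_{C\cap V_j}^n$ in coordinate $C$. Otherwise they include $S\cap Z_i^n$ for any $i\in C$. In both cases the normalized dimension is at least $k+r(C\cap V_j)$ by (24). Summing over the blocks gives (25).

Put $\Gamma_1=\Lambda_1$. For $j\ge2$, obtain $\Gamma_j$ from $\Gamma_{j-1}$ by adding $nr_j$ generic vectors of $\Lambda_j$. For all $\mathcal P$ at once,
$$\|\phi_{\mathcal P}(\Gamma_j)\|=\min\big\{\|\phi_{\mathcal P}(\Gamma_{j-1})\|+r_j,\ \|\phi_{\mathcal P}(\Lambda_j)\|\big\}.$$
Induction with (25) gives
$$\|\phi_{\mathcal P}(\Gamma_m)\|\ge|\mathcal P|k+r(V).\tag{26}$$
Let $Z_i'$ be the projection of $\Gamma_m$ to coordinate $i$.

All entries of a tuple in $\Lambda_1$ lie in $S$. The entries of a tuple in $\Lambda_j$ span at most $j-1$ dimensions modulo $S$. Hence
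$$\|Z'\|\le\|S\|+\sum_j(j-1)r_j=k+\sum_jjr_j\le k+\frac{m+1}2\,r(V),$$
where the last step uses the ordering of the $r_j$. This is property 1.

The sum map $\bigoplus_CZ_C'\to Z'$ sends the subspace $\phi_{\mathcal P}(\Gamma_m)$ into $S$. By (24) and (26), its kernel has normalized dimension at least $(|\mathcal P|-1)k$. This is property 2.

Finally, (26) with $\mathcal P=\{V\}$ shows that $Z'\supseteq S$. If $g(T)=\dim T$, then $S\supseteq T^n$ by Lemma 1. This is property 3. ∎

For the theorem, take a rational profile with $r(V)=L(k)$, and apply the lemma with $k'=g(Z)-r(V)\ge k$ in place of $k$. By (1),
$$C_S(Z')\ge nk',\qquad R_{CO}(Z')\le n\,\frac{m+1}2\,L(k).$$
Lemma 2, applied to $X=Z'$ with $d=0$ and a normalized rational optimal solution of (2) for $Z'$, gives the scheme. The bound $L(k)\le R(k)$ is Theorem 1. ∎

### E. Proof of Theorem 4

Let $\mathcal P$ be the given partition, and put $k=C_S$. Take a rational profile with $r(V)=L(k)\le R_S$. Let $\gamma=1$ if $b\le2$, and $\gamma=(b+1)/2$ otherwise. We show that $R_S^{\rm lin}\le\gamma\,r(V)$. This suffices, since one may always take $b\le m-1$.

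*Restriction to a block.* The function $f(U)=\dim U-g(U)$ is nonnegative, monotone and submodular. By (7), $g(Z_C)\ge g(Z)-r(V\setminus C)$. Hence
$$\sum_{C\in\mathcal P}g(Z_C)-g(Z)\ge(|\mathcal P|-1)\big(g(Z)-r(V)\big)\ge(|\mathcal P|-1)k=\sum_{C\in\mathcal P}\dim Z_C-\dim Z .$$
So $\sum_Cf(Z_C)\le f(Z)$, and subadditivity of $f$ forces equality throughout. In particular, $g(Z)=k+r(V)$ and $g(Z_C)=k+r(C)$. Subtracting $r(V\setminus C)$ in (7) shows that the profile restricts to a profile of the source $(Z_i)_{i\in C}$.

Put $T_C=Z_C\cap Z_{V\setminus C}$. Then
$$f(T_C)\le f(Z_C)+f(Z_{V\setminus C})-f(Z)\le0,$$
so $g(T_C)=\dim T_C$.

*Reduction of a block.* We claim that each block has a reduced source with
$$Z_C'\supseteq T_C^n,\qquad\|Z_C'\|\le k+\gamma\,r(C),\tag{27}$$
for which property 2 of Lemma 7 holds for the partitions of $C$. Lemma 7 gives this except when $|C|=2$ and $\gamma=1$.

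In that case write $C=\{1,2\}$, $T=T_C$ and $D=Z_1\cap Z_2$. The restricted constraint with $A=C$ and $U=D$, together with (5), gives
$$g(Z_C)=g(Z_1)+g(Z_2)-g(D).$$
Since $g(Z_i)\ge k+r_i$, it follows that $g(D)\ge k$.

Put $Y_1=Z_1\cap(T+Z_2)$, $Y_2=Z_2\cap(T+Z_1)$ and $a_i=\dim Y_i/D$. Then $T\subseteq Y_1+Y_2$. Since $f(T)=0$,
$$g(Z_C)-g(Z_2)\ge g(T+Z_2)-g(Z_2)=\dim(T+Z_2)-\dim Z_2=a_1 .$$
Likewise $g(Z_C)-g(Z_1)\ge a_2$. Therefore $a_1+a_2+g(D)\le g(Z_C)=k+r(C)$.

Because $g(D)\ge g(T\cap D)=\dim(T\cap D)$, there is a space $D'$ with $(T\cap D)^n\subseteq D'\subseteq D^n$ and $\|D'\|=g(D)$. Extend $T^n+D'$ to a space $J$ with $J\cap D^n=D'$ and $J+D^n=Z_C^n$. Put $Z_i'=J\cap Y_i^n$. Then $\|Z_i'\|=a_i+g(D)$, and $Z_1'\cap Z_2'=D'$ has normalized dimension at least $k$. Comparing dimensions gives $Z_1'+Z_2'=J\cap(Y_1+Y_2)^n\supseteq T^n$. This proves the claim.

*Assembly.* By a relation among subspaces we mean a tuple of vectors, one from each, with sum zero. Every relation among the $Z_C^n$ has its entries in the $T_C^n$. By (27), the $Z_C'$ have exactly the same relations. Therefore
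$$\|Z'\|=\sum_C\|Z_C'\|-(|\mathcal P|-1)k\le k+\gamma\,r(V).$$

For a partition $\mathcal Q$ of $V$, put
$$\sigma(\mathcal Q)=\sum_{B\in\mathcal Q}\|Z_B'\|-\|Z'\|-(|\mathcal Q|-1)k .$$
If $\mathcal Q$ is coarser than $\mathcal P$, then $\sigma(\mathcal Q)$ is determined by the relations just mentioned. It is thus the same as for the original source, and is nonnegative.

Otherwise some $C\in\mathcal P$ meets exactly $s\ge2$ blocks $B_1,\dots,B_s$ of $\mathcal Q$. The relations among the $Z'_{B_j}$ include those among the $Z'_{B_j\cap C}$, which have normalized dimension at least $(s-1)k$. So merging $B_1,\dots,B_s$ does not increase $\sigma$. Repeating this shows that $\sigma(\mathcal Q)\ge0$ for every $\mathcal Q$.

Hence $C_S(Z')\ge nk$ and $R_{CO}(Z')\le n\gamma\,r(V)$. Now apply (3). ∎

### F. Proof of Proposition 1

Put $N=m-2$, $s=\lceil(N+1)/2\rceil$, $t=N+1-s$ and $\lambda=\lceil p^{1/s}\rceil$. Then $s\ge2$, and $N<\lambda<p$ for large $p$. Let $\mathsf h$ be a uniformly random polynomial of degree less than $t$ over $\mathbb F_p$. Let $\mathsf c\in\mathbb F_p^N$ be uniform and independent of $\mathsf h$. The source is
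$$\mathsf z_i=(\mathsf h(i),\mathsf c)\quad(i\le N),\qquad\mathsf z_{N+1}=\mathsf c,\qquad\mathsf z_m=\mathsf h(\lambda).$$
By (1), $C_S\le1$.

*A nonlinear protocol, following the method of [19].* Let $\omega_i$ be the Lagrange coefficients for evaluating a polynomial of degree less than $N$ at $\lambda$ from its values at $1,\dots,N$. Put $\mathsf y_i=\omega_i\mathsf h(i)$. Interpolating $x^j\mathsf h(x)$ gives
$$\lambda^j\mathsf h(\lambda)=\sum_{i=1}^Ni^j\mathsf y_i\pmod p\qquad(0\le j<s).$$
Regard $\mathsf y_i$ as an integer in $[0,p)$. With $Q=2\lambda N^s$, user $i$ reports $\lfloor Q\mathsf y_i/p\rfloor$.

Suppose that two polynomials give the same reports, and that their values at $\lambda$ differ by $\delta$. Write $\langle\theta\rangle$ for the distance from $\theta$ to the nearest integer. Then
$$\langle\lambda^j\delta/p\rangle<N^s/Q=1/(2\lambda)\qquad(0\le j<s).$$
Since $\langle\lambda\theta\rangle=\lambda\langle\theta\rangle$ whenever $\langle\theta\rangle<1/(2\lambda)$, we get $\langle\delta/p\rangle<1/(2\lambda^s)<1/p$. So $\delta=0$ in $\mathbb F_p$, and the reports determine $\mathsf h(\lambda)$.

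For large $p$ we have $Q\le p$. Over $n$ samples, user $i$ encodes his reports in $\lceil n\log_pQ\rceil\le n$ field symbols and pads them with samples of $\mathsf c_i$. The transcript is independent of the polynomials, and every user obtains all samples of $\mathsf h(\lambda)$. Thus $C_S=1$ and
$$R_S\le N\log_pQ=N/s+o(1)\qquad(p\to\infty).$$

*Linear schemes.* Consider a linear scheme with $\dim K\ge n$. We have $K\subseteq Z_m^n+F$, $K\cap F=0$ and $\dim Z_m^n=n$. It follows that $F_m=0$ and
$$Z_m^n\subseteq K+F\subseteq Z_{N+1}^n+F .$$
Let $\mathbf h$ be the row vector of the $n$ sampled polynomials. Setting all samples of $\mathsf c$ to zero, we obtain $n\times n$ matrices $B_i$ with $\operatorname{rank}B_i\le\dim F_i$ and $\mathbf h(\lambda)=\sum_{i\le N}\mathbf h(i)B_i$ identically. So $\sum_iu(i)B_i=u(\lambda)I$ for every polynomial $u$ of degree less than $t$.

Consider the matrix polynomial
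$$\Phi(x)=\prod_{l=1}^N(x-l)\cdot\sum_{i=1}^N\frac{\lambda-i}{x-i}\,B_i .$$
Since $\sum_i(\lambda-i)i^jB_i=0$ for $0\le j\le t-2$, expansion in powers of $1/x$ shows that $\deg\Phi\le N-t$. The matrix $\Phi(\lambda)$ is a nonzero multiple of $I$, and $\Phi(i)$ is a multiple of $B_i$. So $\det\Phi$ is a nonzero polynomial of degree at most $n(N-t)$, with a zero of order at least $n-\operatorname{rank}B_i$ at each $i\le N$. Hence $\sum_i\dim F_i\ge nt$, that is, $R_S^{\rm lin}\ge t$.

The two bounds prove the proposition, because $st=\lfloor(m-1)^2/4\rfloor$. ∎
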